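# Sharp Saturation Thresholds for ADRC Output Consensus of Uncertain Multi-Agent Systems: A Criterion for Observers with Separated Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how large the two saturation levels may be in the active disturbance rejection protocol of Li, Wu, Deng and Zhao, for leader-follower systems of order $n\ge2$ with smooth mismatched uncertainties and measurement noises. Their compensator level is computed from the unknown dynamics. We let both levels tend to infinity with the observer gain $r$, and ask for semi-global practical output consensus, with an $r$-independent state bound, for all admissible dynamics. Levels of order $r/\log r$ always suffice, and the compensator level can never exceed order $r$. Exact thresholds are found when the observer poles are separated, meaning that distinct poles with equal real parts are conjugate. The compensator threshold is then $r/\log r$ if some real pole has at least two further poles, counted with multiplicity, whose real parts are no larger. Otherwise it is $r$. Beyond the thresholds, some smooth agents escape in finite time for arbitrarily large gains. For separated poles, equal levels, and total disturbances of polynomial growth order $p>n/(n-1)$, the exact threshold is also found, apart from one borderline case.

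## I. Introduction

Leader-follower consensus is a basic task in the cooperative control of multi-agent systems (MASs), and it is well understood for linear agents on directed graphs [2]. The task is harder when the agents have unknown nonlinear dynamics, when disturbances enter outside the control channel, and when only outputs are measured. Observer-based compensation is a common response to these difficulties [3], [4].

In active disturbance rejection control (ADRC) [5], an extended state observer (ESO) estimates the total disturbance, and the controller subtracts the estimate. The ESO poles are usually placed at a single point $-r$ of the real axis [6]. A large gain $r$ improves the estimate, but it also produces a large initial peak, and peaking can destabilize a nonlinear system [7]. Esfandiari and Khalil [8] proposed saturating the control outside a compact set of interest. This device underlies semi-global output feedback design [9], [10] and convergence proofs for ESO-based control [11], [12]. Other remedies keep the controller off until the peak has passed, as in [13], or change the structure of the observer [14].

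Li, Wu, Deng and Zhao [1] used saturation for heterogeneous MASs with mismatched uncertainties and measurement noises. Their protocol saturates the consensus feedback at a level $M$ and the disturbance compensator at a level $N_i$. They prove practical output consensus with a state bound independent of $r$. However, $M$ depends on the set of initial states, and $N_i$ is a supremum involving the unknown system functions and their derivatives.

To avoid using this information, one can let the levels grow with $r$, so that they eventually exceed whatever the agents require. If they grow too fast, the peak gets through. It is classical that the peak lasts for a time $O(\log r/r)$ [9], [10], and it follows readily that levels $o(r/\log r)$ are harmless. To our knowledge, the largest admissible growth has not been determined, even for a single agent.

This paper addresses that question. The contributions are as follows.

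a) For every Hurwitz ESO, growing levels work for all agents of the class in [1] if and only if one integral of the free ESO response stays bounded. If it does not, there are smooth agents that escape in finite time.

b) For ESOs with separated poles, this test reduces to counting poles. The usual tuning admits compensator levels up to order $r/\log r$ and no larger. The Butterworth tuning admits order $r$, which no tuning can exceed.

c) For separated poles, equal levels, and growth order $p>n/(n-1)$, the threshold for practical consensus is $(r/\log r)^q$ or $r^q/(\log r)^{q-1}$, where $q=p/(p-1)$. The same pole count decides between the two, except in one borderline case.

Section II formulates the problem and proves two lemmas. Section III presents the protocols and the main results with their proofs. Section IV gives examples, and Section V concludes.

## II. Problem formulation and preliminaries

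We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_j$ for the $j$-th unit vector, $\mathbb I_m$ for the identity matrix, and $\otimes$ for the Kronecker product. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they do not depend on $r$ or on time, and $O(\cdot)$ and $o(\cdot)$ refer to $r\to\infty$. We put $\mathrm{clip}_\Theta(x)=\max\{-\Theta,\min\{x,\Theta\}\}$.

There are $m\ge1$ followers and a leader with index $0$. Let $a_{ij}=1$ if follower $i$ receives information from agent $j\ne i$, and $a_{ij}=0$ otherwise. The follower block $L_1=[l_{ij}]$ of the Laplacian has $l_{ii}=\sum_{j=0}^ma_{ij}$ and $l_{ij}=-a_{ij}$ for $j\neq i$.

**Assumption 1.** Every follower can be reached from the leader along a directed path.

The followers have order $n\ge2$ and dynamics

$$
\begin{cases}
\dot x_{ij}=x_{i,j+1}+h_{ij}(x_{i1},\dots,x_{ij},d_i),& j<n,\\
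\dot x_{in}=h_{in}(x_{i1},\dots,x_{in},d_i)+u_i,\\
y_i=x_{i1}+w_i,
\end{cases}\tag{2.1}
$$

with unknown functions $h_{ij}$, disturbances $d_i$ and noises $w_i$. Their joint state is $x$. The leader is

$$
\dot x_0=Ax_0+Bu_0,\qquad y_0=x_{01},\tag{2.2}
$$

where $(A,B)$ is the chain of $n$ integrators.

The ESO is specified by a real Hurwitz polynomial and its companion matrix,

$$
\chi(s)=s^{n+1}+k_1s^n+\dots+k_{n+1},\qquad
U=\begin{bmatrix}-k_1&1&&\\ \vdots&&\ddots&\\ -k_n&&&1\\ -k_{n+1}&0&\cdots&0\end{bmatrix}.
$$

**Definition 1.** The polynomial $\chi$ is *separated* if any two distinct roots with the same real part are complex conjugates. Multiple roots are allowed. The *index* $\nu$ of $\chi$ is the number of roots, with multiplicity, whose real part is at most the largest real root. If there is no real root, $\nu=0$.

Almost every Hurwitz polynomial is separated, and so are $(s+1)^{n+1}$ and the Butterworth polynomials.

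Factor $\chi=\chi_{\rm s}\chi_{\rm f}$ into monic polynomials, where the fast factor $\chi_{\rm f}$ has the $\nu$ roots counted in Definition 1. The roots of the slow factor $\chi_{\rm s}$ are non-real and lie strictly to the right of those of $\chi_{\rm f}$. Every solution of $\chi(d/d\tau)\psi=0$ splits accordingly as $\psi=\psi_{\rm s}+\psi_{\rm f}$. We fix a norm on this finite-dimensional solution space. To a vector $v$ with $n+1$ entries we associate the polynomial $\pi_v(s)=\sum_jv_js^{n+1-j}$.

**Lemma 1.**

(a) The eigenvectors of $U$ for a root $\mu$ of $\chi$ are the multiples of the vector $v^\mu$ with polynomial $\chi(s)/(s-\mu)$. If $\mu$ is real, all entries of $v^\mu$ are positive. If $\mu$ is not real, then $v^\mu_{n+1}\ne0$ and $v^\mu_n/v^\mu_{n+1}$ is not real.

(b) If $\pi_v(\mu)\ne0$, then $v$ has a nonzero component in the generalized eigenspace of $\mu$.

(c) There is $D$ with the following property. If the last $\nu$ entries of $v$ vanish, and the row $\kappa$ is close enough to $\mathbf e_n^\top$ or to $\mathbf e_{n+1}^\top$, then $\psi(\tau)=\kappa e^{U\tau}v$ satisfies $\|\psi\|\le D\|\psi_{\rm s}\|$.

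*Proof.* We have $\pi_{Uv}=s\pi_v-v_1\chi$, so $U$ acts as multiplication by $s$ modulo $\chi$. This identifies the eigenvectors. It also shows that $v\mapsto\pi_v(\mu)$ is a left eigenvector, which gives (b).

For real $\mu$, the polynomial $\chi(s)/(s-\mu)$ is real, monic and Hurwitz, so its coefficients are positive. For any root, its value and derivative at $0$ give

$$
v^\mu_{n+1}=-k_{n+1}/\mu,\qquad v^\mu_n/v^\mu_{n+1}=k_n/k_{n+1}+1/\mu .
$$

This proves (a).

For (c), first let $\kappa$ be $\mathbf e_n^\top$ or $\mathbf e_{n+1}^\top$. By (a), the pair $(\kappa,U)$ is observable. Hence $\psi_{\rm s}=0$ implies $\chi_{\rm f}(U)v=0$, that is, $\chi_{\rm s}$ divides $\pi_v$. By hypothesis $s^\nu$ also divides $\pi_v$. These factors are coprime and their degrees add up to $n+1$, so $v=0$. Thus $v\mapsto\psi_{\rm s}$ is injective on the subspace in question, and $\|\psi_{\rm s}\|\ge c\|v\|$ there. Such a bound persists under small changes of $\kappa$, while $\|\psi\|\le C\|v\|$. ∎

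The next lemma says that a clipped oscillatory response has a bounded integral, however large its amplitude and however long the clipping lasts.

**Lemma 2.** Let $\chi$ be separated and $D>0$. There is $C$ such that every real solution of $\chi(d/d\tau)\psi=0$ with $\|\psi\|\le D\|\psi_{\rm s}\|$ satisfies

$$
\Big|\int_0^T\mathrm{clip}_\Theta(\psi(\tau))\,d\tau\Big|\le C\Theta\qquad\text{for all }\Theta,T>0 .
$$

*Proof.* By scaling, take $\Theta=1$ and $\psi_{\rm s}\ne0$. All constants below depend only on $\chi$ and $D$. Write

$$
\psi_{\rm s}=\sum_l\operatorname{Re}\big(Q_l(\tau)e^{(-\lambda_l+\mathrm i\omega_l)\tau}\big)=\sum_lE_l\cos\Phi_l ,
$$

where the $Q_l$ are nonzero complex polynomials of degree at most $n$, $\omega_l>0$, $E_l=|Q_l|e^{-\lambda_l\tau}$, and $\Phi_l=\omega_l\tau+\arg Q_l$. The $\lambda_l$ are distinct because $\chi$ is separated. Fix $\gamma\in(0,1)$ such that $3\gamma$ is smaller than every possible $\lambda_l$ and $\omega_l$, and than every nonzero gap between real parts of roots of $\chi$.

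Delete from $[0,T]$ the points within distance $n/\gamma$ of a zero of some $Q_l$. This removes a bounded number of intervals of bounded length. On the rest, $|Q_l'/Q_l|\le\gamma$. So on each remaining interval, $E_l$ decreases, $\Phi_l'$ lies between two positive constants, and $|(\log(E_l/E_{l'}))'|\ge\gamma$ for $l\ne l'$.

Cut these intervals wherever two of the $E_l$ agree. We obtain a bounded number of intervals $H$, on each of which one envelope $E=E_l$ is the largest. Let $\Phi,Q,\omega$ be the corresponding data. Every other envelope satisfies $E_{l'}/E\le e^{-\gamma\,\mathrm{dist}(\tau,\partial H)}$ on $H$.

We next bound $\psi_{\rm f}$. If $\tau\in H$ and $\xi$ is a zero of some $Q_l$, then $|\tau-\xi|\ge1$, so $1+|\xi|\le(2+\tau)|\tau-\xi|$. Hence $(2+\tau)^n|Q_l(\tau)|$ is at least the sum of the moduli of the coefficients of $Q_l$. With $\bar\lambda=\max_l\lambda_l$, it follows that

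$$
E\ge c\|\psi_{\rm s}\|(2+\tau)^{-n}e^{-\bar\lambda\tau},\qquad |\psi_{\rm f}|\le C\|\psi\|e^{-(\bar\lambda+2\gamma)\tau}\le Ce^{-\gamma\tau}E .
$$

Therefore $\psi=E(\cos\Phi+\epsilon)$ on $H$, with $|\epsilon(\tau)|\le Ce^{-\gamma\,\mathrm{dist}(\tau,\partial H)}$.

For $x\neq0$ we have $|\mathrm{clip}_1(x+y)-\mathrm{clip}_1(x)|\le2|y/x|^{1/2}$. This is trivial for $|y|\ge|x|$, and otherwise follows from $|\mathrm{clip}_1(\theta x)-\mathrm{clip}_1(x)|\le|\theta-1|$ for $\theta>0$. The integral of $|\cos\Phi|^{-1/2}$ over any subinterval of $H$ of length at most one is bounded. Summing a geometric series gives

$$
\int_H|\mathrm{clip}_1(\psi)-\mathrm{clip}_1(E\cos\Phi)|\,d\tau\le C .
$$

Finally, let $S(E,\Phi)=\int_0^\Phi\mathrm{clip}_1(E\cos\theta)\,d\theta$. This function is $C^1$ and $2\pi$-periodic in $\Phi$, with $|S|\le\pi$ and $|\partial_ES|\le C\min\{1,E^{-2}\}$. On $H$,

$$
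\omega\,\mathrm{clip}_1(E\cos\Phi)=\frac{d}{d\tau}S(E,\Phi)-E'\,\partial_ES-(\arg Q)'\,\mathrm{clip}_1(E\cos\Phi).
$$

Each term on the right has a bounded integral, because $S$ is bounded, $E$ is monotone, and $\arg Q$ has total variation at most $n\pi$. Summing over the intervals $H$ completes the proof. ∎

## III. ADRC consensus protocols and the main results

We use the smoothness and boundedness hypotheses of [1].

**Assumption 2.** $h_{ij}\in C^{n+1-j}$, $d_i\in C^n$, $w_i\in C^{n+1}$, and $u_0$ is continuous.

**Assumption 3.** A constant $R$ bounds $\|x(0)\|$ and, for all $t\geq 0$, the quantities $\|x_0(t)\|$, $|u_0(t)|$, $|d_i^{(l)}(t)|$ for $0\le l\le n$, and $|w_i^{(l)}(t)|$ for $0\le l\le n+1$.

Initial states and signals satisfying these assumptions are called *$R$-admissible data*. As in [1], the coordinates $\bar x_i=(y_i,\dot y_i,\dots,y_i^{(n-1)})^\top$ turn (2.1) into

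$$
\dot{\bar x}_i=A\bar x_i+B\big(f_i(t,\bar x_i)+u_i\big),\qquad y_i=\bar x_{i1}.\tag{3.1}
$$

The change of coordinates is triangular, and both it and its inverse map bounded sets to bounded sets. The total disturbance $f_i$ involves at most $n-j$ derivatives of $h_{ij}$, $n-1$ derivatives of $d_i$, and $n$ derivatives of $w_i$. So $f_i$ is $C^1$, and $f_i$, $\partial_tf_i$ and $\nabla f_i$ are bounded for bounded $\bar x_i$. All these bounds are uniform in $t$ and in the $R$-admissible data.

The ESOs start from zero and are given by

$$
\begin{cases}
\dot{\hat x}_{ij}=\hat x_{i,j+1}+k_jr^j(y_i-\hat x_{i1}),&j<n,\\
\dot{\hat x}_{in}=\hat x_{i,n+1}+k_nr^n(y_i-\hat x_{i1})+u_i,\\
\dot{\hat x}_{i,n+1}=k_{n+1}r^{n+1}(y_i-\hat x_{i1}).
\end{cases}\tag{3.2}
$$

With $\hat x_i=(\hat x_{i1},\dots,\hat x_{in})^\top$, the protocols of [1] are

$$
u_i=\mathrm{sat}_M(K\vartheta_i)-\mathrm{sat}_N(\hat x_{i,n+1})+u_0,\qquad \vartheta_i=\sum_{j=1}^ml_{ij}(\hat x_j-x_0).\tag{3.3}
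$$

Here $\mathrm{sat}_\Theta$ is the smoothed saturation of [1]. It is odd, nondecreasing and $1$-Lipschitz, equals the identity on $[-\Theta,\Theta]$, and equals $\Theta+\frac12$ on $[\Theta+1,\infty)$. We let $\mathrm{sat}_\infty$ be the identity.

The row $K=(K_1,\dots,K_n)$ is any gain for which $\mathcal A=\mathbb I_m\otimes A+L_1\otimes BK$ is Hurwitz. Under Assumption 1, the Riccati gain of [1] is one. Since $\operatorname{tr}\mathcal A=K_n\operatorname{tr}L_1$ and all $l_{ii}>0$, we have $K_n<0$. The graph, $K$ and $\chi$ are fixed from now on.

**Definition 2.** A *schedule* is a pair of functions $M(r),N(r)\in[1,\infty]$ that tend to infinity with $r$. It *achieves practical output consensus* for given $h_{ij}$ if, for all $R,\varepsilon>0$ and all sufficiently large $r$, there is $T_{r}$ such that every closed-loop solution with $R$-admissible data is global and bounded, and

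$$
|y_i(t)-y_0(t)|\le\varepsilon,\qquad t\ge T_{r},\quad i=1,\dots,m .
$$

The schedule is *universal* if it does so for all $h_{ij}$ satisfying Assumption 2, with a bound $\|x(t)\|\le\Lambda$ in which $\Lambda$ does not depend on $r$ or $\varepsilon$.

**Remark 1.** A universal schedule gives the conclusion of [1, Theorem 1] with levels that use no information on the dynamics, the signals or the initial states. How large $r$ must be still depends on them, as it does in [1].

To state the criterion, we separate the peak from the rest of the ESO error. Put $\varrho_i=\bar x_i-x_0$ and

$$
\zeta_i=\big(r^n(\bar x_{i1}-\hat x_{i1}),\dots,r(\bar x_{in}-\hat x_{in}),-\hat x_{i,n+1}\big)^\top .
$$

Symbols without the index $i$ denote stacked vectors. By (3.1) and (3.2), $\dot\zeta_i=rU\zeta_i+rf_i\mathbf e_n$. Writing $a_i=\bar x_i(0)$, we obtain

$$
\zeta_i(t)=z_i(rt)+\delta_i(t),\qquad z_i(\tau)=e^{U\tau}\big(r^n(a_i)_1,\dots,r(a_i)_n,0\big)^\top,\tag{3.4}
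$$

$$
\|\delta_i(t)\|\le C\min\Big\{\sup_{[0,t]}|f_i|,\ r\int_0^t|f_i|\Big\}.\tag{3.5}
$$

Let $\kappa_r=-(K_1r^{1-n},\dots,K_{n-1}r^{-1},K_n,0)$, so that $\kappa_r=|K_n|\mathbf e_n^\top+O(1/r)$. Then (3.3) reads

$$
u_i-u_0=\mathrm{sat}_M\Big(\sum_jl_{ij}(K\varrho_j+r^{-1}\kappa_r\zeta_j)\Big)+\mathrm{sat}_N(\zeta_{i,n+1}).\tag{3.6}
$$

The input produced by the peak alone, and its integral, are

$$
P_i(t)=\mathrm{sat}_M\Big(r^{-1}\sum_jl_{ij}\kappa_rz_j(rt)\Big)+\mathrm{sat}_N\big(z_{i,n+1}(rt)\big),\qquad J_i(t)=\int_0^tP_i .\tag{3.7}
$$

We call

$$
I_\alpha(r)=\sup\{|J_i(t)|:\ t\ge0,\ 1\le i\le m,\ \|a\|\le\alpha\}
$$

the *peaking impulse*. It does not involve the functions $h_{ij}$.

**Theorem 1.** Let Assumption 1 hold, and let $(M,N)$ be a schedule.

(A) For every Hurwitz $\chi$, the following are equivalent:

- (i) The schedule is universal.
- (ii) For all $h_{ij}$ satisfying Assumption 2 and all $R$, no solution with $R$-admissible data escapes in finite time once $r$ is large enough.
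- (iii) $I_\alpha(r)=O(1)$ for every $\alpha>0$.

In this case $|y_i(t)-y_0(t)|\le C(e^{-ct}+1/r)$ for all large $r$.

(B) For every Hurwitz $\chi$, the condition $M,N=O(r/\log r)$ is sufficient for universality, and $M,N=O(r)$ is necessary.

(C) If $\chi$ is separated, the schedule is universal if and only if $N=O(N^*)$ and $M=O(M^*)$, where

$$
N^*=\begin{cases}r,&\nu\le2,\\ r/\log r,&\nu\ge3,\end{cases}\qquad
M^*=\begin{cases}r,&\nu\le3,\\ r/\log r,&\nu\ge4.\end{cases}
$$

For $n=2$, the conditions on $M$ in (B) and (C) are to be omitted.

*Proof.* Since the saturations are $1$-Lipschitz, (3.1) and (3.6) give

$$
\varrho_i(t)=\varrho_i(0)+BJ_i(t)+\int_0^t(Bf_i+g_i),\qquad\|g_i\|\le C(\|\varrho\|+\|\delta\|).\tag{3.8}
$$

Put $t_r=c_1\log r/r$, with $c_1$ so large that $\|e^{U\tau}\|\le r^{-n}$ for $\tau\ge rt_r$ and $r\ge2$. For $\|a\|\le\alpha$,

$$
\|z(rt)\|\le\alpha\quad(t\ge t_r),\qquad\int_{t_r}^\infty|P_i|\le C/r .\tag{3.9}
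$$

The proof has four steps.

**Step 1: A small peaking impulse gives consensus. In particular, (iii) implies (i).**

We prove a statement that will also serve for Theorem 2. Fix $h_{ij}$ and $R$, and let $\alpha$ bound $\|\bar x(0)\|$. Define

$$
\ell(V)=1+\sup\Big\{\|\nabla f_i(t,\xi)\|+\frac{|f_i(t,\xi)|+|\partial_tf_i(t,\xi)|}{1+\|\xi\|}:\ \|\xi\|\le V+R\Big\},
$$

where the supremum also runs over $i$, $t$ and the admissible data. Put $W=1+I_\alpha(r)$, $V=C_0W$ and $\ell=\ell(V)$, with a constant $C_0\ge1$ chosen below. We claim that if

$$
\ell=o(r/\log r),\qquad \ell V=o(N),\qquad V=o(M),\tag{3.10}
$$

then for large $r$ all solutions are global and

$$
\|\varrho(t)\|\le V,\qquad\|\varrho(t)\|\le C(Ve^{-ct}+\ell/r).\tag{3.11}
$$

Work on the maximal interval on which $\|\varrho\|<V$. There $|f_i|\le C\ell V$, so $\|\delta\|\le C\ell V$ by (3.5). For $t\le t_r$, (3.8) gives

$$
\|\varrho(t)\|\le C_1W+C\ell Vt_r=C_1W+o(V).
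$$

For $t\ge t_r$, (3.9) gives $\|\zeta\|\le C\ell V$. The arguments of $\mathrm{sat}_M$ and $\mathrm{sat}_N$ in (3.6) are then $O(V)$ and $O(\ell V)$, so neither saturation is active. With $\eta_i=\zeta_i+f_i\mathbf e_{n+1}$, the closed loop becomes

$$
\dot\varrho=\mathcal A\varrho+G_r\eta,\qquad\dot\eta_i=rU\eta_i+\dot f_i\,\mathbf e_{n+1},
$$

where $\|G_r\|\le C$ and $|\dot f_i|\le C\ell(1+\|\varrho\|+\|\eta\|)$.

Let $X$ and $Y$ be the square roots of quadratic Lyapunov functions for $\mathcal A$ and $\mathbb I_m\otimes U$, evaluated at $\varrho$ and $\eta$. Almost everywhere,

$$
\dot X\le-cX+CY,\qquad\dot Y\le-crY+C\ell(1+X+Y).
$$

Take $Z=X+C'Y/r$ with $C'$ a large constant. Since $\ell/r\to0$, we have $\dot Z\le-cZ+C\ell/r$ for large $r$. Also $Y(t_r)/r\le C\ell V/r=o(V)$. Hence

$$
\|\varrho(t)\|\le(C_2W+o(V))e^{-c(t-t_r)}+C\ell/r,\qquad t\ge t_r .
$$

The constants $C_1,C_2$ do not depend on $C_0$. With $C_0=2\max\{1,C_1,C_2\}$, the norm $\|\varrho\|$ stays below $3V/4$ for large $r$. The interval is therefore $[0,\infty)$, and (3.11) follows.

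Under (iii), $V$ and $\ell$ are bounded, so (3.10) holds. Then (3.11) gives (i) and the stated error bound. Clearly (i) implies (ii).

**Step 2: An unbounded peaking impulse causes finite escape. Thus (ii) implies (iii).**

Suppose $\limsup_{r\to\infty}I_\alpha(r)=\infty$. Let the leader rest at zero, let $d_i=w_i=0$, and take $h_{in}=F(x_{in})$ for all $i$, with all other $h_{ij}$ zero. Then $\varrho=\bar x=x$. We construct $F$ as the limit of smooth functions $F_0\le F_1\le\cdots$, each nondecreasing on $[0,\infty)$, starting from $F_0(\xi)=\xi^4$. The construction uses the observation of [15] that an unmeasured state can escape while the output stays bounded.

Suppose $F_l$ and a level $b_{l-1}$ have been chosen, with $b_{-1}=\alpha$, and put $b=b_{l-1}+1$. Choose a large $r\ge l$ and $\|a\|\le\alpha$ such that some $|J_i|$ exceeds $\alpha+b+3$. Let $t_1$ be the first time at which $\max_i|J_i|=\alpha+b+2$. By (3.9), $t_1\le t_r$. Replacing $a$ by $-a$ if necessary, we may assume $J_i(t_1)=\alpha+b+2$ for some $i$.

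Consider the closed loop with $F_l$. As long as $\|\varrho\|\le\alpha+\sqrt m(\alpha+b+2)+1$ and $t\le t_1$, the integral in (3.8) is $O(t_r)$. So for $r$ large enough, the solution exists on $[0,t_1]$ and $x_{in}(t_1)\ge b+1$. Fix such $r$ and $a$.

By Sard's theorem, some $b_l\in(b,b+1)$ is a regular value of all the $C^1$ functions $x_{jn}$ on $[0,t_1]$. Let $t^*$ be the first time at which one of them reaches $b_l$, and now let $i$ denote that follower. Then

$$
2\sigma:=F_l(b_l)+u_i(t^*)>0 .
$$

Let $F\ge F_l$ be any smooth function that equals $F_l$ on $(-\infty,b_l]$. The solution with $F$ agrees with the previous one up to $t^*$. Suppose that it is global. For the rest of this step, constants may depend on $r$, $a$ and $F_l$, but not on $F$.

Let $t'\le t^*+1$ be maximal such that the ESO states stay within distance $1$ of their values at $t^*$ on $[t^*,t']$. On this interval $|u_j|\le C$, so $\dot x_{jn}\ge x_{jn}^4-C$ for every $j$. Since $x_{jn}$ does not escape before $t'$,

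$$
-C\le x_{jn}(t)\le C(t'-t)^{-1/3}.
$$

This bound is integrable. Hence the outputs, and with them the derivatives of the ESO states, are bounded by a constant. It follows that $t'-t^*\ge c$ and that $u_i$ is Lipschitz on $[t^*,t']$ with constant $C$.

So there is $s_0>0$, independent of $F$, such that $F_l(b_l)+u_i\ge\sigma$ on $[t^*,t^*+s_0]$. Since $F\ge F_l(b_l)$ on $[b_l,\infty)$, we get $x_{in}(t^*+s_0/2)\ge b_l+\sigma s_0/2$. If moreover $F(\xi)\ge G\xi^4$ for $\xi\ge b_l+\sigma s_0/2$, with $G$ large enough, then $x_{in}$ escapes before $t^*+s_0$. Thus for every such $F$ the solution is not global.

Put $F_{l+1}(\xi)=F_l(\xi)+G\xi^4\phi(\xi)$, where $\phi$ is smooth and nondecreasing, vanishes up to $b_l$, and equals $1$ from $b_l+\sigma s_0/2$ on. Since $b_l\to\infty$, the limit $F$ is smooth. It meets the requirements of every stage, so finite escape occurs for arbitrarily large $r$. This proves (A).

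**Step 3: Upper bounds on the peaking impulse.**

Let $I^M$ and $I^N$ be the suprema obtained by keeping only the first or only the second term of $P_i$. Then $I_\alpha\le I^M+I^N$. From (3.9) and $\|z(\tau)\|\le Cr^ne^{-c\tau}$,

$$
I^N\le C\Big(1+\frac{N\log r}r\Big),\qquad I^M\le C\Big(1+\min\Big\{\frac{M\log r}r,\ r^{n-2}\Big\}\Big).\tag{3.12}
$$

This proves the sufficiency in (B).

Now let $\chi$ be separated. For large $r$, replacing $\mathrm{sat}$ by $\mathrm{clip}$ in (3.7) changes $J_i$ by at most $t_r$. The two arguments in (3.7) have the forms $r^{-1}\kappa_re^{Urt}v$ and $\mathbf e_{n+1}^\top e^{Urt}v$, with $|v_j|\le Cr^{n+1-j}$.

Write $v=v'+v''$, where $v''$ keeps the last $\nu$ entries of $v$. Then $\|v''\|\le Cr^{\nu-1}$. By the Lipschitz property, deleting $v''$ changes the two integrals by at most $Cr^{\nu-3}$ and $Cr^{\nu-2}$, respectively. Lemma 1(c) and Lemma 2 apply to what remains. After the substitution $\tau=rt$, they give

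$$
I^N\le C\Big(1+\frac Nr+r^{\nu-2}\Big),\qquad I^M\le C\Big(1+\frac Mr+r^{\nu-3}\Big).\tag{3.13}
$$

Together, (3.12) and (3.13) prove the sufficiency in (C).

**Step 4: Lower bounds on the peaking impulse.**

Let $a_j=0$ for $j\ne1$, so that

$$
P_1(t)=\mathrm{sat}_M\big(l_{11}r^{-1}\kappa_rz_1(rt)\big)+\mathrm{sat}_N\big(z_{1,n+1}(rt)\big).
$$

We choose $a_1$ so that the two terms have the same sign and cannot cancel.

First take $a_1=-\mathbf e_1$. For $j\ge2$, the $j$-th entry of $-e^{U\tau}\mathbf e_1$ vanishes at $\tau=0$ and has derivative $k_j>0$ there. So for some $\tau_1\in(0,1]$,

$$
z_{1,n+1}(\tau)\ge cr^n\tau,\qquad\kappa_rz_1(\tau)\ge r^n(c\tau-C/r),\qquad0\le\tau\le\tau_1 .\tag{3.14}
$$

The integral of $P_1$ over $\tau_1/2\le rt\le\tau_1$ is at most $2I_1(r)$. Hence, for large $r$,

$$
I_1(r)\ge\frac cr\big(\min\{N,r^n\}+\min\{M,r^{n-1}\}\big).
$$

This proves the necessity in (B).

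Next let $\chi$ be separated with $\nu\ge3$, and let $-\lambda$ be its largest real root. Define $v$ by $\pi_v=s^{\nu-1}\chi_{\rm s}$, a polynomial of degree $n$. Only the entries $v_j$ with $j\le n+2-\nu$ can be nonzero. Therefore the initial state with entries

$$
(a_1)_j=\pm\, r^{\,j-(n+2-\nu)}v_j,\qquad j=1,\dots,n,\tag{3.15}
$$

has norm at most $\alpha:=\|v\|$, and it gives $z_1(0)=\pm r^{\nu-1}v$.

Since $\chi_{\rm f}(U)v=0$, this initial state excites none of the slow modes. Since $\pi_v(-\lambda)\ne0$, it does excite the mode $-\lambda$. All other roots of $\chi_{\rm f}$ lie strictly to the left of $-\lambda$. Hence, for some integer $k\ge0$, the vector $\tau^{-k}e^{\lambda\tau}e^{U\tau}v$ tends to a nonzero multiple of $v^{-\lambda}$ as $\tau\to\infty$. The entries of $v^{-\lambda}$ are positive. With the appropriate sign in (3.15), there is thus a fixed $\tau_0$ such that, for large $r$,

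$$
\min\{z_{1,n+1}(\tau),\ \kappa_rz_1(\tau)\}\ge cr^{\nu-1}e^{-\lambda\tau},\qquad\tau\ge\tau_0 .\tag{3.16}
$$

Integrating $P_1$ over $\tau_0\le rt\le(\log r)/(2\lambda)$ yields

$$
I_\alpha(r)\ge c\,\frac{\log r}r\big(\min\{N,r^{\nu-3/2}\}+\min\{M,r^{\nu-5/2}\}\big).
$$

So (iii) forces $N=O(r/\log r)$ when $\nu\ge3$, and $M=O(r/\log r)$ when $\nu\ge4$. Together with (B), this proves the necessity in (C). ∎

**Remark 2.** Order $r$ cannot be exceeded by using another anti-peaking device in place of the saturations. Suppose a protocol follows the unsaturated law for as long as all $|K\vartheta_i|$ and $|\hat x_{i,n+1}|$ have stayed below $N$. Take $f_i=0$, the leader at rest, and the single nonzero initial state $a_1=-\theta\mathbf e_1$, with $\theta=c\min\{N,r^n\}/r^n$. The unsaturated loop is linear, with $\|\zeta\|\le C\theta r^ne^{-crt}$ and $\|\varrho\|\le C\theta r^{n-1}$. If the constant in $\theta$ is small, the device never acts. By (3.8) and (3.14), $x_{1n}$ reaches order $\theta r^{n-1}$. An $r$-independent state bound therefore requires $N=O(r)$.

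The function $F$ of Step 2 may grow very fast. If the growth of the dynamics is restricted, and the state bound may depend on $r$, larger levels are possible. We say that the MAS has *growth order $p$* if for each $R$ there is $C$ such that, for all $R$-admissible data,

$$
|f_i(t,\xi)|+|\partial_tf_i(t,\xi)|\le C(1+\|\xi\|)^p,\qquad\|\nabla f_i(t,\xi)\|\le C(1+\|\xi\|)^{p-1}.
$$

Polynomial functions $h_{ij}$ always give a finite growth order.

**Theorem 2.** Let Assumption 1 hold and let $\chi$ be separated. Let $p>n/(n-1)$ and $q=p/(p-1)$, and assume $\nu\ne q+1$. A schedule with $M=N$ achieves practical output consensus for every MAS of growth order $p$ satisfying Assumption 2 if and only if $N=o(N_p)$, where

$$
N_p=\begin{cases}r^q/(\log r)^{q-1},&\nu<q+1,\\ (r/\log r)^q,&\nu>q+1.\end{cases}
$$

If the condition fails, there is $b>0$ such that the MAS with $h_{1n}=b|x_{1n}|^p$ and all other $h_{ij}=0$ has finite escape, from a fixed bounded set of initial states, for arbitrarily large $r$.

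*Proof.* Note that $1<q<n$ and $(p-1)(q-1)=1$.

**Step 1: The condition is sufficient.**

Use (3.12) if $\nu>q+1$, and (3.13) if $\nu<q+1$. In both cases $V=C_0(1+I_\alpha)=o((r/\log r)^{q-1})$. Hence $\ell\le CV^{p-1}=o(r/\log r)$. By (3.12), also $V\le C\max\{1,N\log r/r\}$, so

$$
V\le\ell V\le CV^p\le C+CV^{p-1}N\log r/r=o(N).
$$

Thus (3.10) holds, and (3.11) gives practical output consensus.

For the converse, suppose $N\ge c_0N_p$ along a sequence $r\to\infty$. Take the MAS in the statement, with $b\geq1$, the leader at rest, and $d_i=w_i=0$. Only follower 1 will have a nonzero initial state. Write

$$
X=x_{1n},\qquad f=b|X|^p,\qquad Y(t)=\int_0^tf .
$$

Constants below do not depend on $b$. We fix $b$ large, and then take $r$ large in the sequence.

**Step 2: Escape occurs if $N\ge r^q$.**

Take $a_1=-\mathbf e_1$ and put $\Theta=\min\{N,r^n\}\ge r^q$. Then $|P_j|\le C\Theta$ for all $j$, and $\|\delta\|\le CrY$ by (3.5). For $t\le1/r$, (3.8) and Gronwall's inequality give $\|\varrho\|\le C(\Theta/r+Y)$, and hence

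$$
X(t)\ge J_1(t)+Y(t)-Ct\big(\Theta/r+rY(t)\big).
$$

Choose $\tau_2\in(0,\tau_1]$ with $C\tau_2\le1/2$. By (3.14), $P_1\ge0$ for $C/r\le rt\le\tau_2$, and $P_1\ge c\Theta$ for $\tau_2/4\le rt\le\tau_2$. So for $\tau_2/2\le rt\le\tau_2$ we have $J_1\ge c\Theta/r$, and therefore $X\ge Z/2$ with $Z=Y+c\Theta/r$.

On that interval $\dot Z\ge b(Z/2)^p$. This forces escape within a time $Cb^{-1}(\Theta/r)^{1-p}\le C/(br)$, which is less than $\tau_2/(2r)$ for large $b$.

**Step 3: Escape occurs if $N<r^q$ and $\nu>q+1$.**

We begin with facts that hold for any $\nu$ when $N<r^q$. We have $|u_j|\le2N+1$ and $N/r\to\infty$. If $f$ reaches $3N$, then $\dot X>0$ at the first such time, so $X>0$ there. From then on $\dot X\ge f/4$, and $X$ escapes. It therefore suffices to rule out that $f<3N$ at all times.

Assume this bound, and let $T=\beta\log r/r$ with a small fixed $\beta>0$. On $[0,T]$ we have $\|\delta\|\le CN$ and $\|\varrho\|\le CNT$. So the arguments of $\mathrm{sat}_M$ in $u_1$ and in $P_1$ differ by $O(NT)$, and those of $\mathrm{sat}_N$ differ by $O(N)$. In particular, for any fixed $q'>q$, large $r$ and $t\le T$,

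$$
\kappa_rz_1(rt)\ge0\ \text{ and }\ z_{1,n+1}(rt)\ge r^{q'}\quad\Longrightarrow\quad\dot X(t)\ge N/2 .\tag{3.17}
$$

Now let $\nu>q+1$, and take the initial state (3.15). By (3.16), if $\beta$ is small, the hypothesis of (3.17) holds on $[\tau_0/r,T]$ for some $q'>q$. Before that, $\dot X\ge-3N$. Hence $X(T)\ge NT/3$ and

$$
f(T)\ge cbN\cdot N^{p-1}T^p\ge cbN .
$$

For large $b$ this contradicts $f<3N$.

**Step 4: Escape occurs if $N<r^q$ and $\nu<q+1$.**

Here $(N/r)^{p-1}T\ge c$. Use subscripts $\pm$ for the two solutions with $a_1=\pm\mathbf e_1$, and suppose both satisfy $f<3N$ at all times. Let $z_1$ and $J_1$ refer to $a_1=\mathbf e_1$.

Since $\nu<n+1$, the rightmost roots of $\chi$ form a single pair $\mu,\bar\mu$, with $\mu=-\lambda+\mathrm i\omega$ and $\omega>0$. By Lemma 1(b), for some integer $k\geq0$ and some complex $\gamma\ne0$,

$$
z_1(\tau)=r^n\tau^ke^{-\lambda\tau}\big(\operatorname{Re}(\gamma e^{\mathrm i\omega\tau}v^\mu)+\epsilon(\tau)\big),\tag{3.18}
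$$

where $\epsilon$ and $\epsilon'$ tend to zero as $\tau\to\infty$.

The ratio $v^\mu_n/v^\mu_{n+1}$ is not real. So every period contains an interval of fixed length on which the last two entries of $\operatorname{Re}(\gamma e^{\mathrm i\omega\tau}v^\mu)$ both exceed a positive constant. For small $\beta$, (3.17) thus applies to $X_+$ on at least $crT$ disjoint subintervals of $[0,T/2]$, each of length $c/r$. On each of them, the integral of $|X_+|^p$ is at least $c(N/r)^p/r$. Therefore

$$
Y_+(T/2)\ge cb(N/r)^pT\ge cbN/r .\tag{3.19}
$$

Next we compare $u_{1,\pm}$ with $\pm P_1$. Their $\mathrm{sat}_N$ terms agree unless $|z_{1,n+1}|\le CN$. For small $\beta$, the set of such $\tau\in[0,rT]$ has measure $o(1)$. On a fixed initial interval this holds because $r^{-n}z_{1,n+1}$ is a fixed nonzero analytic function and $N/r^n\to0$. On each of the $O(\log r)$ later periods, (3.18) bounds the measure by $Cr^{q-n+\lambda\beta}$.

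So the integrals of the $\mathrm{sat}_N$ terms differ by $o(N/r)$. Those of the $\mathrm{sat}_M$ terms differ by $O(NT^2)=o(N/r)$. Consequently

$$
X_\pm=\pm J_1+Y_\pm+o(N/r)\qquad\text{uniformly on }[0,T].
$$

Put $Z=Y_++Y_-$. By (3.19), $X_++X_-\ge Z/2$ on $[T/2,T]$, so $\dot Z\ge b(Z/4)^p$ there. Hence $Z$ becomes infinite within a time $Cb^{-1}(bN/r)^{1-p}\le Cb^{-p}T$. For large $b$ this is less than $T/2$, which contradicts $f<3N$. ∎

**Remark 3.** In Theorem 1 an oscillating peak costs no logarithm, because its lobes cancel in the integral. In Theorem 2 it still costs a power of the logarithm, because $|x_{1n}|^p$ rectifies the oscillation. In both theorems the two thresholds differ by exactly the factor $\log r$.

## IV. Illustrative examples

The examples in this section are analytical. Theorem 1(C) gives the following values.

| $\chi(s)$ | $n$ | $\nu$ | $N^*$ | $M^*$ |
|---|---|---|---|---|
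| $(s+1)^3$ | $2$ | $3$ | $r/\log r$ | no restriction |
| $s^3+2s^2+2s+1$ | $2$ | $1$ | $r$ | no restriction |
| $(s+1)^{n+1}$ | $\ge3$ | $n+1$ | $r/\log r$ | $r/\log r$ |
| Butterworth | $\ge3$ | $\le1$ | $r$ | $r$ |
| $(s^2+s+1)(s+2)^3$ | $4$ | $3$ | $r/\log r$ | $r$ |

The last row shows that the dominant poles do not decide the threshold. They are oscillatory, but the initial states (3.15) do not excite them.

**Example 1.** Consider one follower,

$$
\dot x_1=x_2,\qquad\dot x_2=e^{x_2}+u,\qquad y=x_1,\qquad x(0)=(1,0)^\top,
$$

with the leader at rest and $M=N=2r$. For $(k_1,k_2,k_3)=(2,2,1)$, Theorem 1 gives practical consensus with an $r$-independent state bound. For $(k_1,k_2,k_3)=(3,3,1)$, the coefficients used in the simulations of [1], the solution escapes in finite time for every large $r$.

To see this, note that escape follows once $e^{x_2}$ reaches $3N$, since $|u|\le2N+1$. Suppose this does not happen on $[0,T]$, where $T=\log r/r$. Then $\|\delta\|=O(r)$ and $\|\varrho\|=O(\log r)$ on that interval. A direct computation gives

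$$
z_{1,3}(\tau)=r^2(\tau^2/2-\tau)e^{-\tau}.
$$

For a fixed large $\tau_0$ and $\tau_0\le\tau\le\log r$, this is at least $cr\log^2r$, and $\kappa_rz_1(\tau)\ge0$ by (3.16). So (3.6) gives $\dot x_2\ge2r-O(\log r)$ on $[\tau_0/r,T]$. Thus $x_2(T)\ge2\log r-O(1)$ and $e^{x_2(T)}\ge cr^2>3N$, a contradiction.

**Example 2.** Separation cannot be dropped from Theorem 1(C). Let $n=5$ and

$$
\chi=\big((s+1)^2+1\big)\big((s+1)^2+4\big)\big((s+2)^2+1\big),
$$

so that $\nu=0$. Take $\pi_v=s^2Q$ with $Q$ real and $\deg Q\le3$. Then $z_1(0)=r^2v$ arises from bounded initial states. The last entry of $e^{U\tau}v$ has Laplace transform $-k_6sQ/\chi$. By interpolation at the four rightmost roots, choose $Q$ so that this entry is

$$
e^{-\tau}(\cos\tau-\cos2\tau)+O(e^{-2\tau})\qquad(\tau\to\infty).
$$

The function $\cos\tau-\cos2\tau=(1-\cos\tau)(1+2\cos\tau)$ is positive on two thirds of each period, so its sign has mean $1/3$. With $N=r$ and $M=\sqrt r$, we get

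$$
J_1\Big(\frac{\log r}{2r}\Big)=\Big(\frac16+o(1)\Big)\log r .
$$

By Theorem 1(A), this schedule is not universal, although $\nu=0$ and $M,N=O(r)$.

## V. Concluding remarks

The saturation levels in the ADRC consensus protocol of [1] can be chosen without knowledge of the agents, provided that they grow slowly enough with the observer gain. For separated observer poles, the largest admissible order of the compensator level is $r/\log r$ or $r$, according to a count of poles, and exceeding it causes finite escape for some smooth agents. Under polynomial growth of order $p>n/(n-1)$ and with equal levels, the same count gives the exact threshold unless $\nu=q+1$. That borderline case is left open. So is an explicit threshold for observers that are not separated, for which Theorem 1 gives the integral test and bounds that differ by a factor $\log r$.
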